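\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[margin=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{A short complexity proof for a primal-dual interior-point algorithm based on a parametric algebraic transformation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the iteration bound of Kraria, Merikhi and Benterki \cite{KMB} for their full-Newton step algorithm for linearly constrained convex optimization, which is based on $\psi(t)=t^{r/2}$. The idea is to express the step through the scalar Newton map of the equation $t^r=1$. We recover the bound with its exact constants, and the same proof allows parameters that lower its factor $e^{2r}$ to $e^2r$.

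The bound holds for every twice differentiable convex objective. The further claim that the output is nearly optimal is true for quadratic objectives and false in general. We give a counterexample, and a modified step for which the claim always holds.
\end{abstract}

\section{Introduction}

Since Karmarkar's work \cite{Kar}, many search directions have been shown to give polynomial interior-point methods for linear programming (LP). Darvay \cite{Dar} produced such directions by applying a function $\psi$ to the centering equation before linearizing it. His algorithm of 2003, with $\psi(t)=\sqrt t$, was carried over to convex quadratic programming by Achache \cite{Ach} in 2006, and to linearly constrained convex optimization (LCCO) by Zhang, Bai and Wang \cite{ZBW} in 2008.

Other choices followed: $t-\sqrt t$ in Darvay, Papp and Tak\'acs \cite{DPT}, the powers $t^{r/2}$ in Kheirfam and Nasrollahi \cite{KN}, and a family of concave functions in Haddou, Migot and Omer \cite{HMO}. Ill\'es, Rig\'o and T\"or\"ok \cite{IRT} treated a class of functions defined by pointwise inequalities, and Lee and Yun \cite{LY} extended their analysis to infeasible starting points. For a modified Newton direction, different from those studied here, a short analysis is given by Ma, V\'egh and Vladu \cite{MVV}.

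The closest work is that of Kraria, Merikhi and Benterki \cite{KMB}, who use $\psi(t)=t^{r/2}$, $r\in\mathbb N^*$, for (LCCO). Their main theorem bounds the number of iterations, for the threshold $\gamma=e^{-r}$ and the update parameter $\theta=e^{-2r}/\sqrt n$, by
\begin{equation}\label{source}
\biggl\lceil e^{2r}\sqrt n\,\log\frac{\mu^{(0)}\bigl(n+(r-1)^2e^{-2r}\bigr)}{\epsilon}\biggr\rceil .
\end{equation}
(We read their square bracket as rounding up. Rounding down would allow no iteration when $r=1$ and $\epsilon$ is just below the initial gap.) Their proof has seven lemmas. It uses a continuity argument in the step length, several inequalities and monotonicity properties of rational functions whose verification is left to the reader, and separate numerical estimates of the barrier update for $r=1$, $r=2$ and $r\ge3$.

We prove \eqref{source} with three short lemmas, which rest on two identities.
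\begin{itemize}
\item After scaling, the new primal and dual vectors are $h(w)+u$ and $h(w)-u$, where $h$ is the Newton map of $t^r=1$ and $\|u\|$ is at most the proximity measure. Since $h\ge1$ by the arithmetic--geometric mean inequality, positivity is immediate. The gap and the new proximity are read from the same formula.
\item The barrier update replaces the scaled right-hand side $p_w$ by a linear combination of $p_w$ and $w$. One triangle inequality therefore controls it for all $r$.
\end{itemize}
For $r=1$ we have $h\equiv1$, and the first identity reduces to the computation in \cite{Dar}. No result of the cited papers is used in the proofs.

One point of the statement in \cite{KMB} needs correction. The theorem there is worded as convergence to an optimal solution, while its proof concerns the stopping test $x^Tz\le\epsilon$. This test certifies optimality when the iterates are dual feasible, which is so if the objective is quadratic. For other objectives the optimality claim can fail, so it cannot be proved as worded. We prove the iteration bound in full generality in Theorem~\ref{main}, and settle the question of optimality in Theorem~\ref{opt}.

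Section~\ref{s2} recalls the problem and its central path. Section~\ref{s3} describes the directions and the algorithm. Section~\ref{s4} contains the proofs, and Section~\ref{s5} concludes.

\section{The central path of (LCCO)}\label{s2}

Let $f:\mathbb R^n\to\mathbb R$ be convex and twice differentiable, let $A\in\mathbb R^{m\times n}$ have rank $m<n$, and let $b\in\mathbb R^m$. The primal and dual problems are
\begin{gather}
\min\{f(x):\ Ax=b,\ x\ge0\},\tag{P}\label{P}\\
\max\{b^Ty+f(x)-x^T\nabla f(x):\ A^Ty+z=\nabla f(x),\ z\ge0\}.\tag{D}\label{D}
\end{gather}
Products, quotients and scalar functions of vectors are taken componentwise. We write $e_n$ for the all-ones vector, $e$ for Euler's number and $\|\cdot\|$ for the Euclidean norm.

A triple $(x,y,z)$ is \emph{feasible} if it satisfies the constraints of both problems, and \emph{strictly feasible} if moreover $x,z>0$. At a feasible triple the dual objective equals $f(x)-x^Tz$. For every feasible point $x'$ of \eqref{P}, convexity gives
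\[
f(x')\ge f(x)+\nabla f(x)^T(x'-x)=f(x)+z^T(x'-x)\ge f(x)-x^Tz .
\]
So if $x^Tz\le\epsilon$, both objective values are within $\epsilon$ of the optimal value $f^*$. We call such a feasible triple an \emph{$\epsilon$-solution}.

For $x,z>0$ and $\mu>0$ put
\[
w=\sqrt{xz/\mu},\qquad\text{so that}\qquad x^Tz=\mu\|w\|^2 .
\]
The central path consists of the strictly feasible triples for which $w=e_n$ for some $\mu>0$.

\section{Descent directions from Darvay's technique}\label{s3}

Fix $r\in\mathbb N^*$ and define, for $t>0$,
\[
g(t)=\frac{t^{1-r}-t}{r},\qquad h(t)=t+g(t)=\frac{(r-1)t+t^{1-r}}{r}.
\]
Thus $g$ is the Newton correction and $h$ is the Newton map for the equation $t^r=1$. Linearizing $\psi(w^2)=\psi(e_n)$ with $\psi(t)=t^{r/2}$ gives the system used in \cite{KMB}:
\begin{equation}\label{newton}
\begin{aligned}
A\Delta x&=0,\\
A^T\Delta y+\Delta z&=\nabla^2f(x)\Delta x,\\
z\Delta x+x\Delta z&=\mu\,\frac{\psi(e_n)-\psi(w^2)}{\psi'(w^2)}=2\mu\,w\,g(w).
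\end{aligned}
\end{equation}
The vector $p_w$ of \cite{KMB} is $2g(w)$, and the proximity measure is
\[
\Gamma(x,z,\mu)=\Gamma(w)=\|g(w)\| .
\]
The first two equations of \eqref{newton} give $\Delta x^T\Delta z=\Delta x^T\nabla^2f(x)\Delta x$, hence
\begin{equation}\label{mono}
\Delta x^T\Delta z\ge0 .
\end{equation}
The square system \eqref{newton} has a unique solution whenever $x,z>0$. Indeed, a solution of the homogeneous system satisfies \eqref{mono} and $\Delta z=-(z/x)\Delta x$. This forces $\Delta x=\Delta z=0$, and then $\Delta y=0$ by the rank assumption.

\subsection{The primal-dual algorithm}

We allow any parameters with
\begin{equation}\label{param}
0<\gamma\le\frac1{er},\qquad 0<\theta\le\frac{\gamma}{e\sqrt n}.
\end{equation}
The values $\gamma=e^{-r}$ and $\theta=e^{-2r}/\sqrt n$ satisfy \eqref{param}, because $e^{r-1}\ge r\ge1$. With these values, Algorithm~\ref{algo} is the algorithm of \cite{KMB}.

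\begin{algorithm}[H]
\caption{Full-Newton step algorithm for (LCCO)}\label{algo}
\begin{algorithmic}
\State \textbf{Input:} $\epsilon>0$; $r\in\mathbb N^*$; $\gamma,\theta$ as in \eqref{param}; a strictly feasible $(x^{(0)},y^{(0)},z^{(0)})$
\State \qquad with $\Gamma(x^{(0)},z^{(0)},\mu^{(0)})<\gamma$, where $\mu^{(0)}=(x^{(0)})^Tz^{(0)}/n$.
\State $(x,y,z,\mu):=(x^{(0)},y^{(0)},z^{(0)},\mu^{(0)})$
\While{$x^Tz>\epsilon$}
\State $\mu:=(1-\theta)\mu$
\State solve \eqref{newton}
\State $(x,y,z):=(x+\Delta x,\ y+\Delta y,\ z+\Delta z)$
\EndWhile
\end{algorithmic}
\end{algorithm}

We assume $\epsilon<n\mu^{(0)}$, since otherwise the algorithm stops at once.

\section{Theoretical results}\label{s4}

Throughout this section
\[
c=\frac{2r(r-1)}{r+2},\qquad\text{so that}\qquad 0\le c\le 2r-2 .
\]

\begin{lemma}\label{scalar}
Let $t>0$.
\begin{itemize}
\item[(a)] $h(t)\ge1$.
\item[(b)] If $|g(t)|\le\frac1{2r}$, then $h(t)^2-1\le c\,g(t)^2$.
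\item[(c)] If $t\ge\tau:=1-\frac1{2r^2}$, then $|g(t)|\le\frac{r}{2r-1}\,|t^2-1|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The number $h(t)$ is the arithmetic mean of the $r$ numbers $t,\dots,t,t^{1-r}$, whose product is $1$.

(b) Both sides vanish if $r=1$ or $t=1$, so let $r\ge2$ and $t\ne1$. We have $g(1)=0$, $h(1)=1$, $g'<0$ and
\[
s\,h'(s)=-(r-1)g(s),\qquad s\,g'(s)=-h(s)-(r-2)g(s).
\]
By Cauchy's mean value theorem, for some $s$ strictly between $1$ and $t$,
\[
\frac{h(t)^2-1}{g(t)^2}=\frac{h(s)h'(s)}{g(s)g'(s)}=\frac{r-1}{1+(r-2)\,g(s)/h(s)}\le\frac{r-1}{1-\frac{r-2}{2r}}=c .
\]
The inequality holds because $h(s)\ge1$ and $|g(s)|\le|g(t)|\le\frac1{2r}$.

(c) Since $1+t\ge2\tau$, and $t^{-j}\le\tau^{1-r}$ for $0\le j<r$,
\[
|g(t)|=\frac{|t^2-1|}{1+t}\cdot\frac1r\sum_{j=0}^{r-1}t^{-j}\le\frac{|t^2-1|}{2\tau^r}.
\]
Bernoulli's inequality gives $2\tau^r\ge2-\frac1r$.
\end{proof}

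\begin{lemma}\label{step}
Let $x,z>0$, $\mu>0$ and $\Gamma=\Gamma(w)\le\frac1{2r}$. Then $x_+=x+\Delta x$ and $z_+=z+\Delta z$ are positive, and $w_+=\sqrt{x_+z_+/\mu}$ satisfies
\[
\|w_+\|^2\le\|h(w)\|^2\le n+c\,\Gamma^2,\qquad \Gamma(w_+)\le r\,\Gamma^2 .
\]
\end{lemma}

\begin{proof}
By the third equation of \eqref{newton}, the vectors $w\Delta x/x$ and $w\Delta z/z$ have sum $2g(w)$. Write them as $g(w)+u$ and $g(w)-u$. Their inner product is $\Gamma^2-\|u\|^2=\Delta x^T\Delta z/\mu$, so $\|u\|\le\Gamma$ by \eqref{mono}. Moreover,
\begin{equation}\label{key}
x_+=\frac xw\bigl(h(w)+u\bigr),\qquad z_+=\frac zw\bigl(h(w)-u\bigr).
\end{equation}
Both vectors are positive, since $h\ge1$ and $\|u\|<1$. Multiplying them gives
\[
w_+^2=h(w)^2-u^2 .
\]
Summing the components and using Lemma~\ref{scalar}(b) proves the first estimate. By Lemma~\ref{scalar}(a) and (b),
\[
\|w_+^2-e_n\|\le\sum_{i=1}^n\bigl(h(w_i)^2-1+u_i^2\bigr)\le(c+1)\Gamma^2\le(2r-1)\Gamma^2 .
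\]
Each component of $w_+$ is at least $\sqrt{1-\Gamma^2}\ge1-\Gamma^2\ge\tau$, so Lemma~\ref{scalar}(c) yields the second estimate.
\end{proof}

\begin{remark}
The vector $2u$ is the usual difference $q_w$ of the scaled directions, and the bound on its norm is standard \cite{Dar,KMB}. Lemma~\ref{scalar}(a) is a classical property of Newton's method for roots. After squaring, it is the inequality $w^2+wp_w\ge e_n-p_w^2/4$ of \cite{KMB}. Estimates of the types (b) and (c) also occur in \cite{KMB}, with $(r-1)^2$ in place of $c$. Conditions of all three types are the hypotheses of \cite{IRT}; see \cite[Section 2.2]{LY}.
\end{remark}

\begin{lemma}\label{inv}
Put $\rho=\sqrt{1-\theta}$. Each time Algorithm~\ref{algo} reaches its stopping test,
\begin{equation}\label{invariant}
x,z>0,\qquad \Gamma(w)<\gamma,\qquad \|w\|\le1.1\sqrt n ,
\end{equation}
and the vector $\bar w=w/\rho$, which results from updating $\mu$, satisfies $\Gamma(\bar w)\le\frac54\gamma<\frac1{2r}$.
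\end{lemma}

\begin{proof}
At the start \eqref{invariant} holds, with $\|w\|=\sqrt n$. Suppose it holds at some test. By the definition of $g$,
\begin{equation}\label{scaling}
g(\bar w)=\rho^{r-1}g(w)-\frac{1-\rho^r}{r\rho}\,w .
\end{equation}
Since $\theta\le e^{-2}<\frac16$, we have
\[
0\le\frac{1-\rho^r}{r\rho}\le\frac{1-\rho}{\rho}=\frac{\theta}{\rho(1+\rho)}\le\frac{\theta}{2(1-\theta)}\le0.6\,\theta .
\]
The triangle inequality and \eqref{param} now give
\[
\Gamma(\bar w)\le\gamma+0.66\,\theta\sqrt n\le\Bigl(1+\frac{0.66}{e}\Bigr)\gamma\le\frac54\gamma<\frac1{2r}.
\]
So Lemma~\ref{step} applies at $\bar w$. The new iterate is positive, $\Gamma(w_+)\le\frac12\Gamma(\bar w)<\gamma$, and $\|w_+\|^2\le n+\frac{r-1}{2r^2}\le n+\frac18\le1.21\,n$. This is \eqref{invariant} at the next test.
\end{proof}

\begin{theorem}\label{main}
Let $f$ be convex and twice differentiable, and let $r\in\mathbb N^*$. Algorithm~\ref{algo} is well defined, its iterates satisfy $Ax=b$ and $x,z>0$, and it stops with $x^Tz\le\epsilon$ after at most
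\[
K=\biggl\lceil\frac1\theta\log\frac{\mu^{(0)}\bigl(n+(r-1)^2\gamma^2\bigr)}{\epsilon}\biggr\rceil
\]
iterations. For $\gamma=e^{-r}$ and $\theta=e^{-2r}/\sqrt n$, this is the bound \eqref{source}.
\end{theorem}

\begin{proof}
The iterates are positive by Lemma~\ref{inv}, so \eqref{newton} is always solvable, and $A\Delta x=0$ preserves $Ax=b$. Let $G_k$ and $\mu^{(k)}$ be the values of $x^Tz$ and $\mu$ after $k$ iterations. Then $\mu^{(k)}=(1-\theta)^k\mu^{(0)}$, and so
\[
E_k:=e^{-k\theta}\mu^{(0)}\bigl(n+(r-1)^2\gamma^2\bigr)\ \ge\ \mu^{(k)}\bigl(n+(r-1)^2\gamma^2\bigr).
\]
Since $E_K\le\epsilon$, it suffices to prove $G_k\le E_k$. We have $G_0=n\mu^{(0)}\le E_0$. Assume $G_k\le E_k$, and let $w$ belong to the $k$-th iterate. By Lemmas~\ref{step} and~\ref{inv},
\begin{equation}\label{gap}
G_{k+1}\le\mu^{(k+1)}\|h(w/\rho)\|^2\le\mu^{(k+1)}\Bigl(n+\frac{25}{16}\,c\,\gamma^2\Bigr).
\end{equation}

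If $r\ne2$, then $c\le\frac35(r-1)^2$. Indeed $c=0$ for $r=1$, and $c/(r-1)^2=2/(r+1-\frac2r)\le\frac35$ for $r\ge3$. As $\frac{25}{16}\cdot\frac35<1$, \eqref{gap} gives $G_{k+1}\le E_{k+1}$.

If $r=2$, then $h^2=1+g^2$ and $\rho\,h(w/\rho)=(1-\theta)h(w)+\frac\theta2w$. The first inequality in \eqref{gap} gives
\[
\sqrt{G_{k+1}}\le(1-\theta)\sqrt{\mu^{(k)}(n+\gamma^2)}+\frac\theta2\sqrt{G_k}\le\Bigl(1-\frac\theta2\Bigr)\sqrt{E_k}\le\sqrt{E_{k+1}}.\qedhere
\]
\end{proof}

\begin{remark}
The case $r=2$ is singled out only to match the constant inside the logarithm of \eqref{source}. The largest parameters allowed by \eqref{param} are $\gamma=1/(er)$ and $\theta=1/(e^2r\sqrt n)$. They admit every starting point of \cite{KMB} and give
\[
K\le\Bigl\lceil e^2r\sqrt n\,\log\frac{\mu^{(0)}(n+e^{-2})}{\epsilon}\Bigr\rceil .
\]
\end{remark}

The proof of the iteration bound is now complete. It remains to decide when the output is an $\epsilon$-solution.

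\begin{theorem}\label{opt}
Let $r\in\mathbb N^*$ and let $\gamma,\theta$ satisfy \eqref{param}.
\begin{itemize}
\item[(i)] Replace the second equation of \eqref{newton} by
\begin{equation}\label{exact}
A^T\Delta y+\Delta z=\nabla f(x+\Delta x)-\nabla f(x).
\end{equation}
Then, for every twice differentiable convex $f$, the algorithm is well defined, its iterates are strictly feasible, and it returns an $\epsilon$-solution within $K$ iterations.
\item[(ii)] If $f$ is linear or convex quadratic, the same is true of Algorithm~\ref{algo} itself.
\item[(iii)] There are an instance with $f$ convex and $C^\infty$, an admissible starting point and a number $\alpha>0$ such that, for every $\epsilon\le\alpha$, the output of Algorithm~\ref{algo} has $f(x)\ge f^*+\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) After $\Delta z$ is eliminated, the modified system is the Lagrange condition for $\Delta x$ to minimize the strongly convex function
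\[
d\mapsto f(x+d)-\Bigl(\nabla f(x)+\frac{2\mu\,w\,g(w)}{x}\Bigr)^Td+\frac12\sum_{i=1}^n\frac{z_i}{x_i}d_i^2
\]
subject to $Ad=0$. It therefore has a unique solution. This solution satisfies \eqref{mono}, because $\nabla f$ is monotone. Apart from solvability, the proof of Theorem~\ref{main} used the second equation of \eqref{newton} only through \eqref{mono}, so the theorem remains valid. Finally, \eqref{exact} preserves $A^Ty+z=\nabla f(x)$.

(ii) For such $f$, equation \eqref{exact} is the second equation of \eqref{newton}.

(iii) Take $n=2$, $A=(1,\,-1)$, $b=0$, $x^{(0)}=z^{(0)}=e_2$ and $y^{(0)}=0$, so that $\mu^{(0)}=1$ and $\Gamma=0$. First run the algorithm, without its stopping test, on the objective $x_1+x_2$. The iterates are strictly feasible, so $x^{(k)}=s_ke_2$ with $s_k>0$, and $2s_k=G_k\le E_k\to0$. Hence some interval $[\alpha,\beta]$ with $0<\alpha<\beta<1$ contains no $s_k$.

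Choose a convex $C^\infty$ function $\varphi$ with $\varphi'=-1$ on $(-\infty,\alpha]$ and $\varphi'=1$ on $[\beta,\infty)$, and put $f(x)=\varphi(x_1)+\varphi(x_2)$. The starting point is strictly feasible for $f$, since $\nabla f(e_2)=e_2$. System \eqref{newton} involves the objective only through its Hessian, and $\nabla^2f(s_ke_2)=0$ for all $k$. So the iterates for $f$ are the same as before. If $\epsilon\le\alpha$, the output $s_ke_2$ has $s_k\le\alpha/2$, and
\[
f(s_ke_2)-f^*\ge f(s_ke_2)-f(\alpha e_2)=2(\alpha-s_k)\ge\alpha .\qedhere
\]
\end{proof}

\section{General conclusion}\label{s5}

The iteration bound of \cite{KMB} follows, with its exact constants, from the identities \eqref{key} and \eqref{scaling} and one elementary scalar lemma. Its exponential dependence on $r$ comes from the choice of parameters: the same directions admit a bound that is linear in $r$. The output is an $\epsilon$-solution for linear and convex quadratic objectives. For general convex objectives this can fail. The step \eqref{exact} restores it with the same number of iterations, at the price of solving a nonlinear system in each of them.

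\end{document}
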